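# Is Possible Controllability Easier than Necessary Controllability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Argumentation Framework is possibly controllable if the agent can get a target accepted in one completion, and necessarily controllable if she can get it accepted in all of them. We compare the two tasks by their cost in the number $n$ of arguments. For the four classical semantics, ten of the sixteen controllability problems are solvable in time $O^*(4^n)$. The other six are solvable in time $2^{O(n^2)}$ but, under the Satisfiability Hypothesis, not in time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$. For standard skeptical acceptance under the stable semantics, both tasks are $\Sigma_2^P$-complete, yet necessary controllability is in the first group and possible controllability is in the second. The same division holds unconditionally for the number of completions that must be inspected, if they are selected without looking at the certain attacks or the target: $2^{\Theta(n)}$ against $2^{\Theta(n^2)}$. Under the grounded semantics, the successful completions can even be counted in time $O^*(4^n)$.

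## 1 Introduction

An abstract argumentation framework (AF) [8] is a directed graph of arguments and attacks. A Control Argumentation Framework (CAF) [6] adds arguments that an agent may choose to put forward, and uncertainty about the rest of the graph. Each way of resolving the uncertainty gives an AF, called a completion. *Necessary controllability* asks whether the agent can get a target accepted in every completion. Mailly [13] introduced *possible controllability*, where one completion is enough, and compared the two notions to the tasks of a prosecutor and of a defence lawyer. One of his motivations was that finding a single good completion is presumably easier than checking exponentially many.

In this paper, we ask whether this presumption is right. The known complexity results [13, 15] support it for credulous acceptance. For skeptical acceptance under the stable or preferred semantics, they put both tasks in the same class. They also do not say how many completions matter. A CAF with $n$ arguments has only $2^n$ candidate extensions, but it may have $2^{\Theta(n^2)}$ completions.

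We determine which of these two numbers governs each problem. The lower bounds on running time assume the Satisfiability Hypothesis (SH) of Stearns and Hunt [18].

- For credulous acceptance under the complete, preferred and stable semantics, the presumption is right. Possible controllability takes time $2^{O(n)}$, and necessary controllability cannot be decided in time $2^{O(n^{2-\varepsilon})}$.
- For skeptical acceptance under the stable semantics, the same gap appears *in the opposite direction*.
- For skeptical acceptance under the preferred semantics, both tasks are on the hard side. In the remaining cases, both are on the easy side.

The main tool is a reduction that stores a 3-CNF formula of size $m$ in a CAF with only $O(\sqrt{m\log m})$ arguments. The construction also gives two unconditional bounds of $2^{\Omega(n^2)}$. One concerns fixed families of completions, and the other concerns resolution-based counterexample refinement.

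Section 2 gives the background. Section 3 proves the classification, extends it to the optimal controllability problem suggested in [13], and draws consequences for logical encodings. Section 4 discusses related work, and Section 5 concludes.

## 2 Background

### 2.1 Formulas, Circuits and the Satisfiability Hypothesis

The *size* of a 3-CNF formula is its number of variables plus its number of clauses. We use SH in the following equivalent form [14, Lemma 2.1]:

> For every $\varepsilon>0$, satisfiability of 3-CNF formulas of size $m$ cannot be decided in time $2^{O(m^{1-\varepsilon})}$.

We do not use the stronger Exponential Time Hypothesis. Its recently announced refutations are consistent with SH (see [14]). The notation $O^*$ hides polynomial factors.

A *circuit* is an acyclic network of gates, each of which is an input or a NOR gate of arbitrary fan-in. Some gates are designated as outputs. The *size* of a circuit is its number of gates; wires are not counted. By keeping a negated copy of each gate, we may also use NOT, AND and OR gates of arbitrary fan-in, at the cost of a constant factor.

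### 2.2 Abstract Argumentation and Control Argumentation Frameworks

In an AF $F=\langle P,R\rangle$, a set $S$ *defends* an argument if it attacks all the attackers of that argument. The set $S$ is:

- *admissible* if it has no internal attack and defends its members;
- *complete* (co) if it is admissible and contains everything it defends;
- *preferred* (pr) if it is a maximal admissible set;
- *stable* (st) if it has no internal attack and attacks all of $P\setminus S$.

The *grounded* extension (gr) is the least complete extension. It is reached from $\emptyset$ by repeatedly taking the set of defended arguments. Stable extensions are preferred, and preferred extensions are complete. In an acyclic AF the four semantics give the same single extension [8].

A target $T$ is *credulously* accepted if some extension includes it, and *skeptically* accepted if every extension does. As in [13], skeptical acceptance holds vacuously when there is no extension.

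**Definition 1** ([6]). A CAF consists of disjoint finite sets $A_F$, $A_U$, $A_C$ of fixed, uncertain and control arguments, with union $A$, and of four relations:

- pairwise disjoint relations $\rightarrow$, $\dashrightarrow$, $\rightleftarrows$ on $A_F\cup A_U$, containing respectively the fixed attacks, the uncertain attacks, and the conflicts of unknown direction;
- a relation ${\Rrightarrow}\subseteq A_C\times A$ of control attacks.

We take $\rightleftarrows$ to be symmetric and irreflexive. We write $n=|A|$, and we call $M={\rightarrow}\cup{\Rrightarrow}$ the set of *certain* attacks.

**Definition 2.** A *configuration* is a set $C\subseteq A_C$. A *scenario* is a pair $(U,D)$, where $U\subseteq A_U$ and where $D\subseteq{\dashrightarrow}\cup{\rightleftarrows}$ contains at least one direction of each conflict in $\rightleftarrows$. Together they give the *completion*
$$F(C,U,D)=\langle P,\ (M\cup D)\cap P^2\rangle,\qquad P=A_F\cup C\cup U.$$

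**Definition 3** ([6, 13]). Fix a semantics and an acceptance mode. A CAF is *possibly* (resp. *necessarily*) *controllable* with respect to $T\subseteq A_F$ if there is a configuration $C$ such that $T$ is accepted in $F(C,U,D)$ for some (resp. every) scenario $(U,D)$.

**Example 1.** Let $A_F=\{a_1,a_2,a_3\}$ and $A_C=\{a_4\}$, with $a_2\rightarrow a_1$, $a_2\rightleftarrows a_3$ and $a_4\Rrightarrow a_2$. The empty configuration has three completions. The only stable extension is $\{a_1,a_3\}$ if $D=\{(a_3,a_2)\}$, and $\{a_2\}$ if $D=\{(a_2,a_3)\}$. Both sets are stable if $D$ contains both attacks. So, for the target $\{a_1\}$, the empty configuration witnesses possible skeptical controllability. Necessary skeptical controllability requires the configuration $\{a_4\}$.

## 3 The Cost of Controllability

### 3.1 Formal Definition of the Question

Definition 3 gives sixteen decision problems. We measure their running time as a function of $n$. We also measure how many completions have to be inspected.

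**Definition 4.** The *frame* of a CAF is $(A_F,A_U,A_C,\dashrightarrow,\rightleftarrows)$. A family $H$ of scenarios of a frame is *sufficient* for a problem if, for every CAF with this frame and every target, the answer is unchanged when Definition 3 is restricted to the scenarios in $H$.

We call the following six problems *quadratic*:

- possible skeptical controllability under st and pr;
- necessary credulous controllability under co, pr and st;
- necessary skeptical controllability under pr.

We call the other ten *linear*. The next two subsections show that these names describe the exponent, for both measures.

### 3.2 The Linear Problems

For disjoint $S,W\subseteq A$, let
$$D(S,W)=\{(a,b)\in{\dashrightarrow}\cup{\rightleftarrows}\ \mid\ b\notin S\cup W\ \text{ or }\ a,b\in W\}.$$

**Lemma 1.** Let $S$ be a complete extension of $F=F(C,U,D)$. Let $W$ be the set of arguments of $F$ that are neither in $S$ nor attacked by $S$. Then $(U,D(S,W))$ is a scenario, and $S$ is a complete extension of $F'=F(C,U,D(S,W))$. If $S$ is stable (resp. grounded) in $F$, then it is stable (resp. grounded) in $F'$.

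*Proof.* Let $O$ be the set of arguments attacked by $S$ in $F$. A conflict has neither direction in $D(S,W)$ only if it joins $S$ to $S\cup W$. There is no such conflict, because $F$ has no attack between these sets in either direction. So we have a scenario. By construction:

1. every attack of $F$ directed at $O$, or lying inside $W$, belongs to $F'$;
2. every attack of $F'$ directed at $S$, or going from $S$ to $W$, is certain and so belongs to $F$.

Hence, in $F'$, the set $S$ attacks exactly $O$, and all its attackers are in $O$. Each member of $W$ has an attacker in $W$ in $F$, since $S$ neither attacks nor defends it. This attack remains in $F'$. Thus $S$ is complete in $F'$, and it is stable if $W=\emptyset$.

Suppose that $S$ is grounded in $F$, and let $\emptyset=S_0\subseteq S_1\subseteq\cdots$ be the iteration that reaches it. By (2), an attacker of $S_{i+1}$ in $F'$ is also an attacker in $F$. It is therefore attacked by $S_i$ in $F$, and by (1) in $F'$. By induction, the grounded extension of $F'$ includes $S$. It equals $S$ because $S$ is complete in $F'$. ∎

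**Proposition 2.** Each linear problem is solvable in time $O^*(4^n)$ and polynomial space. Every frame has a family of at most $4^n$ scenarios that is sufficient for all linear problems.

*Proof.* In any AF, skeptical acceptance under co coincides with both modes of acceptance under gr. Credulous acceptance under pr coincides with credulous acceptance under co. So each linear problem is a case of possible credulous or necessary skeptical controllability under some $\sigma\in\{\mathrm{co},\mathrm{st},\mathrm{gr}\}$.

For a configuration $C$, let $\mathcal E_C$ be the collection of all $\sigma$-extensions of all its completions. The two problems ask for a $C$ such that some member, or every member, of $\mathcal E_C$ includes $T$.

Enumerate the tuples $(C,U,S,W)$ where $S,W$ are disjoint subsets of $A_F\cup C\cup U$. There are at most $4^n$, since each argument is absent, in $S$, in $W$, or present and in neither. Test in polynomial time whether $(U,D(S,W))$ is a scenario, and whether $S$ is a $\sigma$-extension of the resulting completion. By Lemma 1, the sets that pass for $C$ are exactly the members of $\mathcal E_C$. The scenarios used depend only on the frame. ∎

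**Example 2** (continuation of Example 1). Take the stable extension $S=\{a_2\}$ of the completion with both attacks. Then $W=\emptyset$ and $D(S,W)=\{(a_2,a_3)\}$. The set $S$ alone tells us how to build a completion in which the empty configuration fails.

The usual translation of formulas into AFs [7] shows that the exponent cannot be much smaller.

**Proposition 3.** For each of the sixteen problems, some frames require sufficient families of size $2^{\Omega(n)}$. Under SH, none of the problems is solvable in time $2^{O(n^{1-\varepsilon})}$ with $\varepsilon>0$.

*Proof.* Given a CNF $\psi$ on $y_1,\dots,y_N$, let an argument $y_i$ attack an argument $\neg y_i$. Each clause is an argument, which is attacked by its literals and attacks $t$. Finally, $t$ attacks $t'$. The graph is acyclic. Read the presence of $y_i$ as its truth value. Then $t$ is accepted iff $\psi$ is true, and $t'$ is accepted iff $\psi$ is false.

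Making the $y_i$ control arguments gives the time bound. For the other bound, make them uncertain, and let $\psi$ range over the $2^N$ conjunctions of $N$ unit clauses that fix all the variables. These CAFs share a frame with $3N+2$ arguments. Each scenario is, for one of them, the only scenario that accepts $t$ and the only one that does not accept $t'$. So no scenario can be omitted. ∎

### 3.3 The Quadratic Problems

In Lemma 1, a completion only has to keep one extension. A witness for possible skeptical controllability has to exclude all the bad extensions at once. We will let each bad extension test one clause of a formula whose variables are the uncertain attacks. Since we cannot afford one argument per clause, a small circuit will generate the clauses.

**Definition 5.** Let $s=2^\ell$. Consider variables $x_{h,i,j}$, where $1\le h\le k$ and $i,j\in\{0,1\}^\ell$, arranged in $k$ tables with $s$ rows and $s$ columns. A CNF is *$(k,s)$-tabular* if each clause has at most one literal from each table.

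A *code* is a tuple $(i_h,j_h,p_h,q_h)_{h\le k}$, where $i_h,j_h\in\{0,1\}^\ell$ and the bits $p_h,q_h$ are not both 1. It denotes the clause that contains $x_{h,i_h,j_h}$ when $p_h=1$, and $\neg x_{h,i_h,j_h}$ when $q_h=1$. A circuit *lists* $\varphi$ if it outputs a code on every input vector, and the clauses so denoted are exactly those of $\varphi$.

Take a circuit of size $g$ that lists a $(k,s)$-tabular formula $\varphi$, and add a negation gate for each output. We build a CAF $\mathcal G$ with $A_U=A_C=\emptyset$. Its arguments and fixed attacks are as follows.

- **Circuit.** Every gate is an argument. A NOR gate is attacked by its predecessors. Each input $z$ has a partner $z'$, and the two attack each other.
- **Tables.** Table $h$ has row arguments $r_{h,i}$ and column arguments $c_{h,j}$. For each bit position, $r_{h,i}$ is attacked by the output gate or negated output gate that is true iff $i_h$ differs from $i$ at this position. Columns are attacked in the same way, using $j_h$. An argument $d_h$ is attacked by all the columns of table $h$.
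- **Guards.** For each input $z$, a guard $e_z$ is attacked by $z$ and $z'$. For each $h$, a guard $e_h^+$ is attacked by the gate $\neg p_h$ and by all the columns of table $h$. A guard $e_h^-$ is attacked by the gate $\neg q_h$ and by $d_h$.
- **Targets.** Every guard attacks an argument $v$. An argument $t$ attacks all the other arguments, and is attacked only by $v$.

The uncertain part has two versions. Either all the pairs $(r_{h,i},c_{h,j})$ belong to $\dashrightarrow$, or all of them are conflicts in $\rightleftarrows$. Unless stated otherwise, what follows applies to both. We write $\mathcal G^\circ$ for $\mathcal G$ with the additional fixed attack $(t,t)$. These CAFs have $O(g+ks)$ arguments.

Let $F$ be a completion with attack relation $R$. For the variable $x_{h,i,j}$, we say that:

- $F$ *allows* 1 if $(r_{h,i},c_{h,j})\in R$;
- $F$ *allows* 0 if $(r_{h,i},c_{h,j})\notin R$ or $(c_{h,j},r_{h,i})\in R$.

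At least one value is always allowed. We say that $F$ *violates* a clause if, for each literal of the clause, it allows the value that makes the literal false.

**Lemma 4.** Let $F$ be a completion of $\mathcal G$ or $\mathcal G^\circ$.

(a) If a complete extension $E$ contains $v$, then it contains exactly one of $z,z'$ for each input $z$. Moreover, $F$ violates the clause output on the input vector given by $z=1$ iff $z\in E$.

(b) If $F$ violates a clause of $\varphi$, then some stable extension contains $v$.

*Proof.* (a) Since $v\in E$, the argument $t$ is outside $E$ and is attacked by $E$. Every guard is attacked by $E$ as well. The guard $e_z$ thus forces one of $z,z'$ into $E$, and they cannot both belong to it.

Evaluate the circuit on the resulting input vector. We claim that true gates are in $E$ and false gates are attacked by $E$. This holds for the inputs, and we proceed by induction. A false NOR gate has a true predecessor, which attacks it. A true NOR gate is attacked only by false gates and by $t$. It is therefore defended by $E$, and so belongs to $E$.

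Fix $h$, and let $r=r_{h,i_h}$ and $c=c_{h,j_h}$ be the row and column selected by the output. Every other row or column of table $h$ is attacked by a true gate, so it is outside $E$. No true gate attacks $r$ or $c$. Hence the only member of $E$ that can attack $r$ is $c$, and the only one that can attack $c$ is $r$.

If $p_h=1$, then $E$ can attack $e_h^+$ only through a column, so $c\in E$. If $(r,c)\in R$, defending $c$ requires $(c,r)\in R$. Thus $F$ allows 0 for $x_{h,i_h,j_h}$.

If $q_h=1$, then $E$ can attack $e_h^-$ only through $d_h$, so $d_h\in E$. Defending $d_h$ against $c$ requires $(r,c)\in R$. Thus $F$ allows 1 for $x_{h,i_h,j_h}$.

(b) Choose an input vector whose output denotes the violated clause. For each $h$, choose an allowed value $b_h$ for $x_{h,i_h,j_h}$, with $b_h=0$ if $p_h=1$ and $b_h=1$ if $q_h=1$. With $r$ and $c$ as above, put
$$E_h=\begin{cases}\{r,d_h\}&\text{if } b_h=1,\\ \{c\}&\text{if } b_h=0\text{ and }(c,r)\in R,\\ \{r,c\}&\text{if } b_h=0\text{ and }(c,r)\notin R.\end{cases}$$
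We have $(r,c)\in R$ in the first case, and $(r,c)\notin R$ in the third. So $E_h$ is always stable in the AF induced by $\{r,c,d_h\}$.

Let $E$ consist of $v$, the true gates, the partners of the false inputs, and the sets $E_h$. No true gate attacks a true gate or a selected row or column, so $E$ has no internal attack. The set $E$ attacks $t$, the false gates, the partners of the true inputs, the unselected rows and columns, and the guards $e_z$. It attacks $e_h^+$ through $\neg p_h$ if $p_h=0$, and through $c$ otherwise. It attacks $e_h^-$ through $\neg q_h$ if $q_h=0$, and through $d_h$ otherwise. Hence $E$ is stable. ∎

Call a completion *satisfying* if it violates no clause of $\varphi$.

**Lemma 5.** A satisfying completion exists iff $\varphi$ is satisfiable. Moreover:

1. in every completion of $\mathcal G$, the set $\{t\}$ is stable, and $t$ is skeptically accepted under st or pr iff the completion is satisfying;
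2. in a completion of $\mathcal G$, the argument $v$ is credulously accepted under co, pr or st iff the completion is not satisfying;
3. in a completion of $\mathcal G^\circ$, the argument $v$ is skeptically accepted under pr iff the completion is not satisfying.

*Proof.* In a satisfying completion, any choice of allowed values is a model of $\varphi$. Conversely, for every assignment there is a completion that allows only the values of that assignment.

Every admissible set is included in a complete extension. So Lemma 4 shows that $v$ is in no admissible set of a satisfying completion, and is in a stable extension of any other completion. This gives (2).

A nonempty admissible set without $t$ must attack $t$, and therefore contains $v$. In $\mathcal G$, the set $\{t\}$ is stable because $t$ attacks everything else. In a satisfying completion it is thus the only nonempty admissible set. In any other completion, a stable extension contains $v$ and omits $t$. This gives (1).

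In $\mathcal G^\circ$, no admissible set contains $t$, so all the nonempty ones contain $v$. Hence $v$ is in every preferred extension iff it is in some admissible set. This gives (3). ∎

It remains to list a formula with few gates. We use the classical two-level table lookup (see [5]).

**Lemma 6.** Let $a,b$ be powers of two, and let $w$ be an $a\times b$ array of $L$-bit words. The map $(u,u')\mapsto w(u,u')$, with indices written in binary, has a circuit of size $O(aL+b)$. The circuit can be built in polynomial time.

*Proof.* For each $u$, an AND gate $P_u$ tests whether the first index equals $u$. For each $u'$, an AND gate $Q_{u'}$ tests whether the second equals $u'$. Output bit $\beta$ is
$$\bigvee_u\Big(P_u\wedge\bigvee_{u':\,w(u,u')_\beta=1}Q_{u'}\Big),$$
which takes $2a+1$ further gates. ∎

**Theorem 7.** Each quadratic problem is solvable in time $2^{O(n^2)}$. Under SH, none is solvable in time $2^{O(n^{2-\varepsilon})}$ with $\varepsilon>0$. The lower bound holds even if $|T|=1$, $A_U=A_C=\emptyset$, and a prescribed one of $\dashrightarrow$ and $\rightleftarrows$ is empty.

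*Proof.* There are at most $2^{n+n^2}$ triples $(C,U,D)$, and acceptance in each completion can be decided in time $2^{O(n)}$. This gives the upper bound.

Let $\psi$ be a 3-CNF formula of size $m$. By repeating literals, assume that each clause has exactly three. Let $s$ be the least power of two with $s^2\ge m$. Give each variable $y$ three copies $y^1,y^2,y^3$, one in each of three $s\times s$ tables. In each clause, use the $h$-th copy for the $h$-th literal. Add the clauses $\neg y^1\vee y^2$, $\neg y^2\vee y^3$ and $\neg y^3\vee y^1$. The result $\varphi$ is $(3,s)$-tabular, has at most $3m$ clauses, and is satisfiable iff $\psi$ is.

Codes have $L=O(\log m)$ bits. Choose powers of two
$$a=\Theta\big(\sqrt{m/\log m}\big),\qquad b=\Theta\big(\sqrt{m\log m}\big),\qquad ab\ge 3m.$$
Fill an $a\times b$ array with codes of all the clauses, with repetitions if needed. By Lemma 6, a circuit of size $O(\sqrt{m\log m})$ lists $\varphi$. So $\mathcal G$ and $\mathcal G^\circ$ can be built in polynomial time, and they have
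$$n=O\big(\sqrt{m\log m}\big)$$
arguments. By Lemma 5, each of the following is equivalent to the satisfiability of $\psi$:

- $\mathcal G$ is possibly skeptically controllable for $\{t\}$, under st or pr;
- $\mathcal G$ is not necessarily credulously controllable for $\{v\}$, under co, pr or st;
- $\mathcal G^\circ$ is not necessarily skeptically controllable for $\{v\}$, under pr.

We may assume $\varepsilon<1$. An algorithm running in time $2^{O(n^{2-\varepsilon})}$ would then decide $\psi$ in time $2^{O(m^{1-\varepsilon/4})}$, contradicting SH. ∎

Much less than SH is needed to separate the two groups. A $2^{O(n)}$ algorithm for any quadratic problem would already solve 3-SAT in time $2^{O(\sqrt{m\log m})}$. For sufficient families, no hypothesis is needed.

**Theorem 8.** There are frames with $n$ arguments for which every family that is sufficient for a quadratic problem has size $2^{\Omega(n^2)}$. This holds under the restrictions of Theorem 7.

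*Proof.* For a Boolean $s\times s$ matrix $w$, let $\varphi_w$ consist of the $s^2$ unit clauses stating $x_{1,i,j}=w_{ij}$. It is listed by the map $(i,j)\mapsto(i,j,w_{ij},1-w_{ij})$. By Lemma 6 with $L=1$, this map has a circuit of size $O(s)$. Add unused gates so that the size does not depend on $w$.

The resulting CAFs share one frame, with $n=O(s)$. The CAFs for $w$ have exactly one satisfying scenario, namely the one that allows only the values in $w$. By Lemma 5, omitting it turns a positive instance of a possible problem into a negative one. It also turns a negative instance of a necessary problem into a positive one. A sufficient family therefore contains all these $2^{s^2}$ scenarios. ∎

The hardness of possible skeptical controllability under st does not come from vacuous acceptance, since every completion of $\mathcal G$ has a stable extension. The convention does matter for the necessary problem on arbitrary CAFs. If skeptical acceptance also required a stable extension to exist, then $\mathcal G^\circ$ with target $\{v\}$ would put that problem on the hard side too. On CAFs whose completions all have a stable extension, the reversal holds under either convention.

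### 3.4 Optimal Controllability

Mailly [13] also suggests looking for a configuration that succeeds in as many completions as possible. The total number of completions does not depend on the configuration. So the optimal number of successful completions decides both possible and necessary controllability. The lower bound of Theorem 7 therefore applies to computing this number, except for grounded acceptance and the equivalent skeptical complete acceptance.

Lemma 1 does not preserve counts, so this last case needs a different argument.

**Proposition 9.** Under the grounded semantics, the number of completions that accept $T$ can be computed, for all configurations together, in time $O^*(4^n)$.

*Proof.* For $X\subseteq A$, let $\mathcal R(X)$ be the set of relations $(M\cup D)\cap X^2$, where $D$ ranges over the attack sets of scenarios. Such a relation is obtained by choosing independently, for each unordered pair $\{a,b\}\subseteq X$, one of at most four *options* for the attacks between $a$ and $b$. We allow $a=b$.

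Let $f(X)$ count the $R\in\mathcal R(X)$ such that the grounded extension of $\langle X,R\rangle$ includes $T\cap X$. The number we want for $C$ is $\sum_{U\subseteq A_U}f(A_F\cup C\cup U)$.

If $T\cap X=\emptyset$, then $f(X)=|\mathcal R(X)|$. Otherwise, every relation counted by $f(X)$ has a nonempty set $Z$ of unattacked arguments, and
$$\sum_{\emptyset\ne J\subseteq Z}(-1)^{|J|+1}=1.$$

Suppose that the members of $J$ are unattacked and that $J$ attacks exactly $K$. Put $Y=X\setminus(J\cup K)$. The complete extensions are then the sets $J\cup S$, where $S$ is complete in the AF induced by $Y$. So the grounded extension includes $T\cap X$ iff $K\cap T=\emptyset$ and the grounded extension on $Y$ includes $T\cap Y$. Exchanging the sums gives
$$f(X)=\sum_{\emptyset\ne J\subseteq X}(-1)^{|J|+1}\sum_{K\subseteq X\setminus(J\cup T)}\mu(X,J,K)\,f\big(X\setminus(J\cup K)\big).$$
Here $\mu(X,J,K)$ counts the choices of options, on the pairs that meet $J\cup K$, for which $J$ is unattacked and attacks exactly $K$.

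The number $\mu(X,J,K)$ is a product of factors over disjoint groups of pairs.

- A pair inside $J$, or between $J$ and $Y$, contributes 1 if it has the option of no attack, and 0 otherwise.
- For each $b\in K$, the pairs $\{j,b\}$ with $j\in J$ together contribute $\alpha_b-\beta_b$. Here $\alpha_b$ counts their choices with no attack on $J$, and $\beta_b$ counts their choices with no attack at all. Both are products over $j$.
- A pair inside $K\cup Y$ that meets $K$ contributes its number of options.

Thus $\mu$ is computable in polynomial time. There are at most $4^n$ triples $(X,J,K)$, and all the numbers have $O(n^2)$ bits. Computing $f$ in order of increasing $|X|$ gives the result. ∎

The same recurrence works with probabilities in place of counts. It therefore computes grounded acceptance probabilities with $O^*(4^n)$ arithmetic operations in the model of [12], where arguments and attacks are drawn independently.

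### 3.5 Controllability Through QBFs and SAT Solvers

The quantified Boolean formulas (QBFs) of [6, 13] have one variable for each uncertain attack. For the two linear problems under st, these variables can be dropped. Let $on_a$ and $acc_a$ express that $a$ is present and accepted, respectively, with $on_a$ true for $a\in A_F$. Let $\Psi$ be the conjunction of:

- $acc_a\Rightarrow on_a$, for each $a\in A$;
- $\neg acc_a\vee\neg acc_b$, for each $(a,b)\in M\cup{\rightleftarrows}$;
- $(on_b\wedge\neg acc_b)\Rightarrow\bigvee_{(a,b)\in M\cup{\dashrightarrow}\cup{\rightleftarrows}}acc_a$, for each $b\in A$.

Write $on_C$, $on_U$ and $acc$ for the three blocks of variables, and let $\tau=\bigwedge_{a\in T}acc_a$.

**Proposition 10.** Under st, possible credulous and necessary skeptical controllability are expressed, respectively, by
$$\exists on_C\,\exists on_U\,\exists acc\ (\Psi\wedge\tau)\qquad\text{and}\qquad\exists on_C\,\forall on_U\,\forall acc\ (\Psi\Rightarrow\tau).$$
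These formulas have at most $2n$ variables. In contrast, under SH and for any $\varepsilon>0$, no quadratic problem has a polynomial-time reduction to:

- QBFs with $O(n^{2-\varepsilon})$ variables, whatever the quantifier prefix; or
- any of the sixteen problems on CAFs with $O(n^{2-\varepsilon})$ arguments and ${\dashrightarrow}={\rightleftarrows}=\emptyset$.

*Proof.* A stable extension of a completion gives a model of $\Psi$. Conversely, take a model, and let it define $C$, $U$ and the accepted set $S$. By the second group of conjuncts, $(U,D(S,\emptyset))$ is a scenario, and $S$ has no internal attack in its completion. By the third group, $S$ is stable there.

For the lower bounds, note that the instances produced by such a reduction could be solved exhaustively in time $O^*(2^{O(n^{2-\varepsilon})})$. This contradicts Theorem 7. ∎

Another approach is counterexample-guided refinement [2, 15]. A SAT solver proposes a completion. If that completion has an extension that misses the target, a clause is added to exclude completions that share this extension. For this method we can give an unconditional bound.

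Consider a CAF whose only uncertainty is $\dashrightarrow$ and which has no control arguments. Identify its completions with the assignments to one variable per uncertain attack. A non-tautological clause $\rho$ is a *refinement* if there is a set $E\not\supseteq T$ that is an extension of every completion falsifying $\rho$.

We use two published results.

- **Gabber and Galil [9].** Take two copies of $\mathbb Z_s^2$, called left and right. Join each left vertex $(i,j)$ to its images on the right under five permutations: $(i,j)$, $(i,i+j)$, $(i,i+j+1)$, $(i+j,j)$ and $(i+j+1,j)$. For an absolute constant $\delta>0$, every set $X$ of left vertices has at least $|X|+\delta|X|(1-|X|/s^2)$ neighbours.
- **Ben-Sasson and Wigderson [4], after Urquhart [19].** The *Tseitin formula* of a graph has one variable per edge. It states that the number of true edges is odd at one chosen vertex and even at all the others, and it is unsatisfiable. Suppose that the graph is connected and has $N$ vertices and bounded degree. If every cut with at least $N/3$ vertices on each side has $\Omega(N)$ edges, then every resolution refutation has size $2^{\Omega(N)}$.

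**Proposition 11.** Under st and pr, there are negative instances of possible skeptical controllability with $n$ arguments for which every resolution refutation from refinements has size $2^{\Omega(n^2)}$.

*Proof.* Let $s$ be a power of two. Consider a cut with $q$ edges in the Gabber–Galil multigraph, and let one side consist of a left set $X$ and a right set $Y$. The identity edges give $|X\triangle Y|\le q$. Also, $X$ has at most $|Y|+q$ neighbours. Hence
$$\delta|X|(1-|X|/s^2)\le 2q.$$
So the graph is connected, and a cut with $o(s^2)$ edges has a side with $o(s^2)$ vertices.

Subdivide every edge once. The result is a connected simple graph with $7s^2$ vertices and degree at most 5. A cut with $q$ edges induces a cut with at most $q$ edges in the original graph. A side with $p$ original vertices has at most $5p+q$ new ones. Thus the balanced cuts have $\Omega(s^2)$ edges, and the Tseitin formula $\varphi$ of the subdivided graph requires refutations of size $2^{\Omega(s^2)}$.

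An edge of this graph is specified by a side (left or right), one of the five permutations, and its original endpoint in $\mathbb Z_s^2$. Use the first two items as the table, and the third as the cell. Then $\varphi$ is $(10,s)$-tabular.

To list $\varphi$, take as input a pair $(i,j)$ and a constant number of selector bits. These bits select a clause at the left vertex $(i,j)$, at one of its five new neighbours, or at the right vertex $(i,j)$. Computing the code takes a constant number of additions modulo $s$, selections and equality tests, so $O(\log s)$ gates suffice. The $\dashrightarrow$ version of $\mathcal G$ therefore has $n=O(s)$ arguments. With target $\{t\}$, it is a negative instance by Lemma 5.

Let $\rho$ be a refinement, justified by $E$. The set $E$ is nonempty because $\{t\}$ is stable, and it omits $t$, so it contains $v$. By Lemma 4(a), $E$ determines one clause $\kappa$ of $\varphi$ that is false in every completion having $E$ as an extension. Every assignment that falsifies $\rho$ thus falsifies $\kappa$, so $\kappa\subseteq\rho$. A refutation from refinements therefore yields a refutation of $\varphi$ that is no larger. ∎

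## 4 Related Work

The closest results place necessary [15] and possible [13] controllability in the polynomial hierarchy, and do the same for acceptance in incomplete AFs [2]. The hardness reductions we know in this area use at least one argument per variable, so they cannot exclude time $2^{O(n)}$. As far as we know, no such lower bound was available for these problems. The $\dashrightarrow$ versions of our hard instances are incomplete AFs, so Theorems 7 and 8 also apply to the corresponding acceptance problems of [2].

Lemma 1 adapts the idea of building one completion to suit a given set, which was used for verification in [3]. Uncertain attacks can be replaced by uncertain arguments, using a constant number of new arguments per attack [1]. Proposition 10 shows that, under SH, the resulting quadratic growth is essentially unavoidable.

Probabilistic CAFs are studied in [10], and [16] gives algorithms for probabilistic AFs based on tree decompositions. Proposition 9 makes no assumption on the graph. Its inclusion–exclusion over unattacked arguments follows Robinson's method for counting acyclic digraphs [17].

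Outside argumentation, Kowalik, Lauri and Socała [11] store variables on edges in order to reduce 3-SAT instances of size $m$ to rainbow colouring on $O(m^{2/3})$ vertices. Our reduction shares that idea. Generating the clauses by a circuit brings the number of vertices down to $m^{1/2+o(1)}$, which is optimal under SH.

## 5 Conclusion

We have compared possible and necessary controllability by their cost in the number of arguments. Table 1 summarizes the results. One completion is not always easier than all of them. For skeptical acceptance under the stable semantics, all completions can be checked in time $O^*(4^n)$, while under SH a good one cannot be found in time $2^{O(n^{2-\varepsilon})}$.

| Acceptance | Possible | Necessary | Optimal |
|---|---|---|---|
| gr, and skeptical co | **1** (NP) | **1** ($\Sigma_2^P$) | **1** |
| credulous co, pr, st | **1** (NP) | **2** ($\Sigma_3^P$) | **2** |
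| skeptical st | **2** ($\Sigma_2^P$) | **1** ($\Sigma_2^P$) | **2** |
| skeptical pr | **2** ($\Sigma_3^P$) | **2** ($\Sigma_3^P$) | **2** |

*Table 1. An entry $e$ means that time $2^{O(n^e)}$ suffices and that, under SH, time $2^{O(n^{e-\varepsilon})}$ does not. For possible and necessary controllability, the smallest sufficient families have worst-case size $2^{\Theta(n^e)}$, unconditionally. The last column refers to computing the optimal number of successful completions. The completeness results in parentheses are from [13, 15].*

Several questions remain. Our time bounds leave room for a $2^{o(n^2)}$ algorithm for the quadratic problems, and we have not determined the best base for the linear ones. The classification could also be extended to other semantics, such as the ideal semantics. Finally, if the directions of conflicts must come from a single ranking of the arguments, there are only $2^{O(n\log n)}$ completions. It would be interesting to know whether any gap between the lawyer and the prosecutor survives in that setting.
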